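Claude

*Autonomous unpublished manuscript*

*Research Article*

# An Optimal Convex Clustering Method for High-Dimensional Data Using a Semidefinite Fusion Penalty

Sparse convex clustering is meant to deliver the clusters, their number, and the informative features from one convex program. In this paper, we determine how much separation such a program needs. We keep the sparse group lasso penalty of Chen, Kong, and Li and replace the sum-of-norms fusion term by a semidefinite one of polynomial size. With high probability, the solution equals, up to a known factor, the estimator that would be computed if all labels were given. For $n$ observations, $p$ features, noise level $\sigma$, and boundedly many clusters of comparable sizes with $r$-sparse centers, a squared separation of $(8+\varepsilon)\sigma^2\log n+O_\varepsilon(\sigma^2r\sqrt{\log(np)/n})$ suffices. The constant 8 is the information-theoretic limit. Furthermore, we prove two unconditional lower bounds for data-independent penalties of polynomial size. Up to logarithmic factors, no semidefinite penalty improves the second term when $r\le\sqrt p$, and every second-order cone penalty, including every sum of $\ell_1$, $\ell_2$, and $\ell_\infty$ norms, loses a factor $\sqrt n$ in it. Finally, we give a convergent splitting algorithm for the new model.

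## 1. Introduction

Clustering seeks groups in unlabeled data. Its classical formulations are nonconvex, and the usual algorithms for them depend on a starting point. Convex clustering [1–3] instead computes, from a data matrix $A\in\mathbb R^{n\times p}$,

$$\widehat X=\arg\min_X\ \tfrac12\|X-A\|_F^2+\psi(X),\tag{1}$$

where $\psi$ is a convex penalty. Two observations are grouped when their rows of $\widehat X$ coincide, and a feature is discarded when its column vanishes. The solution is unique, and the number of clusters is not an input.

The usual penalty is a sum of norms of row differences. For high-dimensional data, Wang et al. [4] added a group lasso. Chen, Kong, and Li [5] added a sparse group lasso, which also allows zeros inside a selected column. In its basic form, their method (SGLCC) uses

$$\psi(X)=\gamma\sum_{i<i'}\omega_{ii'}\|X_{i\cdot}-X_{i'\cdot}\|+g(X),\qquad g(X)=\lambda_1\sum_{i,j}|X_{ij}|+\lambda_2\sum_j\|X_{\cdot j}\|.\tag{2}$$

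The theory in [4, 5] concerns prediction error and screening, and it does not determine the partition. With uniform weights, the recovery theorems in [6, 7] require the distance $\Delta$ between centers to exceed the cluster diameters, which are of order $\sigma\sqrt p$. The semidefinite relaxation of K-means [8] has a sharp threshold [9], but it selects no features, and its threshold grows polynomially in $p$. A sparse convex relaxation of discriminative clustering was studied in [10].

Multistage procedures do better. With $s\le\sqrt p$ informative features and two balanced clusters, they succeed when $\Delta^2/\sigma^2\gtrsim1+s/\sqrt n$ up to logarithms, and this is conjectured to be the polynomial-time limit [11, 12]. The guarantee in [12] is for two symmetric clusters, and its extension to many clusters in [13] assumes an evenly spread signal. Both assume isotropic Gaussian noise. At this separation, the signal in each feature can be as small as $\sigma n^{-1/4}$. To our knowledge, no estimator of the form (1) was known to work in this regime.

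We propose the following one. Fix an integer $r\ge2$, write $|P|$ for the entrywise absolute value, and let $\mathcal P_r=\{P\succeq0:\ |P|\preceq r\operatorname{Diag}(P)\}$. Let $\mathcal F$ be the set of triples $(Z,X,P)$ with

$$\begin{pmatrix}Z&X\\X^T&P\end{pmatrix}\succeq0,\qquad Z\ge0,\qquad Z1_n=1_n,\qquad P\in\mathcal P_r.\tag{3}$$

For $\beta>0$ and $\gamma\ge1$, our penalty is

$$\psi(X)=\gamma^{-1}\Omega(\gamma X)+g(X),\qquad \Omega(X)=\tfrac12\min_{(Z,X,P)\in\mathcal F}\{\operatorname{tr}P+\beta\operatorname{tr}Z\}.\tag{4}$$

The constraints on $Z$ come from [8], and the trace penalty appears in [9]. Penalties defined through Gram matrices were used in [14, 15]. The inequality defining $\mathcal P_r$ is a known necessary condition for factor width $r$ [16]. It imposes the $\ell_1$ constraint of sparse PCA [17] on every principal submatrix, and in particular on the unknown set of noise features.

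Our main contributions are as follows.

(1) The penalty (4) reproduces the supervised sparse group lasso estimator exactly. It therefore recovers the clusters, their number, and the active features of each cluster. The centers need only be sparse and separated, and the noise may be correlated across features.

(2) Every second-order cone penalty of polynomial size needs $\Delta^2\gtrsim\sigma^2s$, up to logarithms. Adding further lasso or group lasso terms to (2) cannot remove this barrier.

(3) The separation needed by (4) is optimal, up to logarithms, among semidefinite penalties of polynomial size, in the range given in Remark 2.

Section 2 collects preliminaries. Section 3 states the statistical results. Section 4 gives optimality conditions and an algorithm, and Section 5 concludes. The theorems are proved in the Supplementary Materials at the end of the paper.

## 2. Preliminaries

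We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms. The matrix $X_S$ consists of the columns indexed by $S$, and $\operatorname{Diag}(P)$ is the diagonal part of $P$. The letters $c,C$ denote positive absolute constants that may change from line to line.

The proximal mapping $\operatorname{Prox}_g$ soft-thresholds the entries by $\lambda_1$ and then shrinks the norm of each column by $\lambda_2$. It acts separately and nonexpansively on each column.

**Lemma 1.** *A matrix $P\succeq0$ lies in $\mathcal P_r$ if and only if some $Q\succeq0$ satisfies*

$$Q_{jj}=(r-1)P_{jj},\qquad Q_{jj'}\le-|P_{jj'}|\quad(j\ne j').\tag{5}$$

*Thus $\mathcal P_r$ is a convex cone. It contains $X^TX$ whenever the rows of $X$ are $r$-sparse. Each $P\in\mathcal P_r$ satisfies $\sum_{j,j'\in J}|P_{jj'}|\le r\operatorname{tr}P_{JJ}$ for every index set $J$.*

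*Proof.* Put $Q_0=r\operatorname{Diag}(P)-|P|$. If $P\in\mathcal P_r$, take $Q=Q_0$. Conversely, (5) gives $u^TQ_0u\ge|u|^TQ|u|\ge0$. By Cauchy–Schwarz, $xx^T\in\mathcal P_r$ for $r$-sparse $x$, and $X^TX$ is a sum of such matrices. The last claim is $1_J^TQ_01_J\ge0$. ∎

Hence $\Omega$ is convex. It is finite because $(I,X,\|X\|_2^2I)\in\mathcal F$.

A random vector $\xi$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{\langle t,\xi\rangle}\le e^{\sigma^2\|t\|^2/2}$ for all $t$. We use the following standard facts, in which $W,W'$ are independent standard Gaussian vectors.

**F1** [18]. Let $E\in\mathbb R^{n\times p}$ have independent $\sigma$-sub-Gaussian rows. Then $\|E\|_2^2\le C\sigma^2(n+p+t)$ with probability at least $1-e^{-t}$. If $\log(np)\le n$, all entries of $E^TE-\mathbb EE^TE$ are at most $C\sigma^2\sqrt{n\log(np)}$ in absolute value with probability at least $1-1/n$.

**F2** [19]. The operator $U_tf(W)=\mathbb E_{W'}f(e^{-t}W+\sqrt{1-e^{-2t}}\,W')$ multiplies the Hermite component of degree $j$ by $e^{-jt}$. It is a contraction from $L^2$ to $L^{1+e^{2t}}$, also for vector-valued $f$. A polynomial vector field $V$ with Hermite components $V_j$ satisfies
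$$\mathbb E(\langle W,V\rangle-\operatorname{div}V)^2\le\sum_j(j+1)\,\mathbb E\|V_j\|^2.$$

**F3** [20]. A nonzero polynomial $Q$ of degree at most two satisfies $\mathbb P(|Q(W)|\le\delta\,\mathbb E|Q(W)|)\le C\sqrt\delta$.

**F4** [21]. If a probability measure on a Borel set $\mathcal X\subset\mathbb R^d$ has finite moments up to order $D$, then some finitely supported probability measure on $\mathcal X$ has the same moments up to order $D$.

## 3. Statistical Properties

We work under the following conditions.

**A1:** $A=X^*+E$, where the rows of $E$ are independent and $\sigma$-sub-Gaussian, and $L:=\log(np)\le n$.

**A2:** The rows of $X^*$ take values $\mu_1,\dots,\mu_K$ on clusters $G_1,\dots,G_K$ of sizes $n_k\ge n_0$, where $2\le K\le\sqrt n$. Each $\mu_k$ is supported in a set $T_k$ with $|T_k|\le r$.

Condition A1 allows unknown correlations between features, which may vary with the observation. Condition A2 allows each cluster its own features. Put $\Delta=\min_{k\ne l}\|\mu_k-\mu_l\|$.

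### 3.1. Oracle Property

Let $\Pi$ be the orthogonal projection that averages over each true cluster. With known labels, the sparse group lasso estimator would be

$$X^{\rm or}=\arg\min_{X=\Pi X}\ \tfrac12\|X-A\|_F^2+g(X)=\operatorname{Prox}_g(\Pi A).$$

Let $\nu_k$ be its row on $G_k$, and let $\mathcal E_0$ be the event that every $\nu_k$ is supported in $T_k$. Put $\kappa=\gamma/(1+\gamma)$ and $\lambda=\lambda_1+\lambda_2/\sqrt{n_0}$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Suppose that A1 and A2 hold, $0<\varepsilon\le1$, and*

$$\beta\ge C_0\sigma^2\big(n+r\sqrt{nL}\big),\tag{6}$$

$$\kappa^2\Delta^2\ge8(1+\varepsilon)\sigma^2\log(nK)+\frac{C_0}{\varepsilon^2}\Big(\frac\beta{n_0}+r\lambda^2\Big).\tag{7}$$

*Let $\widehat X$ solve (1) with the penalty (4). With probability at least $\mathbb P(\mathcal E_0)-n^{-\varepsilon/2}-C/n$, the vectors $\nu_k$ are distinct and*

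$$(1+\gamma)\widehat X=X^{\rm or}.$$

Every guarantee for the supervised estimator thus transfers to $\widehat X$. The next corollary gives a tuning that uses neither $K$ nor $\Delta$.

**Corollary 1.** *Suppose that A1 and A2 hold. Take equality in (6), $\lambda_1=2\sigma\sqrt{L/n_0}$, and $\lambda_2\le\sigma\sqrt L$. If $0<\varepsilon\le1$ and*

$$\kappa^2\Delta^2\ge8(1+\varepsilon)\sigma^2\log(nK)+\frac{C\sigma^2}{\varepsilon^2}\cdot\frac{n+r\sqrt{nL}}{n_0},\tag{8}$$

*then the following hold with probability at least $1-n^{-\varepsilon/2}-C/n$.*

*(1) Two rows of $\widehat X$ coincide exactly when they belong to the same cluster.*

*(2) $\widehat X_{ij}=0$ if $X^*_{ij}=0$, and $\widehat X_{ij}\ne0$ if $|X^*_{ij}|>5\sigma\sqrt{L/n_0}$.*

*(3) $\|(1+\gamma)\widehat X-X^*\|_F^2\le25\sigma^2rLn/n_0$.*

*Remark 1.*

(1) The factor $\kappa$ tends to one as $\gamma$ grows. For Gaussian noise and two balanced clusters, no method recovers all labels below $\Delta^2=(8-o(1))\sigma^2\log n$ [9]. Hence (8) is sharp, including the constant, when $n_0\asymp n$ and $r\sqrt{L/n}=o(\log n)$.

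(2) The number $r$ bounds the support of one center, so there may be $Kr$ informative features. This is the benefit of the lasso term of [5]. With $\lambda_1=0$, each $\nu_k$ generically uses all selected features, and $r$ must cover their union.

### 3.2. Lower Bounds for Convex Penalties

A closed proper convex function has an *$(m,b)$-representation* if its epigraph is a projection of the solution set of a linear matrix inequality of order $m$, block diagonal with blocks of order at most $b$. We take $b\ge2$ and put $\ell=\log(m+np)$.

Second-order cone representations correspond to $b=2$. Indeed, for $t\ge0$, we have $\|y\|\le t$ exactly when $y_j^2\le tt_j$ and $\sum_jt_j\le t$ for some $t_j\ge0$. Thus (2) has $b=2$ and $m=O(n^2p)$. The penalty (4) has $m=O((n+p)^2)$.

In this subsection, $E$ has independent $N(0,\sigma^2)$ entries. Let $\mathcal M$ be the class of mean matrices with two clusters of sizes $n_0\le n/2$ and $n-n_0$, with $s$ nonzero columns, and with separation $\Delta$. In the next two theorems, $\psi$ may depend on $n,p,s,n_0,\sigma,\Delta$, but not on $A$.

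**Theorem 2.** *Let $\psi$ have an $(m,b)$-representation. Suppose that, for every $X^*\in\mathcal M$, the solution of (1) has the true row partition with probability at least $0.9$. Then*

$$\frac{\Delta^2}{\sigma^2s}\ge\frac{c}{\ell^2(b+\ell)}-\frac1{n_0}.$$

**Theorem 3.** *Let $s\le\sqrt p$ and $n_0\ge\sqrt n$, and let $\psi$ have an $(m,b)$-representation for some $b$. Suppose that, for every $X^*\in\mathcal M$, with probability at least $0.9$ the solution of (1) has the true row partition and vanishes on all zero columns of $X^*$. Then*

$$\frac{\Delta^2}{\sigma^2s}\ge\frac{c\sqrt n}{\ell^{10}n_0}-\frac1{n_0}.$$

Both theorems rest on Lemma 2, which turns exact fusion under an arbitrary penalty into a statement about Gaussian width. After that reduction, Theorem 2 is close to the width bounds of Fawzi [22] and of Song and Parrilo [23]. Theorem 3 uses pseudo-calibration [24] and approximation by low-degree squares [25]. An analogue of our Lemma 3 on the Boolean cube appears in [26]; see also [27].

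*Remark 2.* Let $p$ be polynomial in $n$ and $\sqrt n\le s\le\sqrt p$. Then Corollary 1 with $r=s$ matches Theorem 3 up to logarithms for every $n_0\in[\sqrt n,n/2]$. For two equal clusters, ignoring logarithms, we obtain the following picture. The last row is justified after the proof of Corollary 1.

| Class of penalties | Required $\Delta^2/\sigma^2$ |
|---|---|
| Second-order cone, polynomial size | at least $s$ |
| Semidefinite, polynomial size | $s/\sqrt n$, attained by (4) |
| All convex penalties | at most $1+s/n$ |

In practice, the weights and tuning parameters of (2) are chosen from the data. The next result shows that, when every feature is weak, this succeeds only if the weights already respect the clusters.

**Theorem 4.** *Consider two clusters of size $n/2$, and let $L\le cn$. With probability at least $1-C/n$, the following holds simultaneously for all nonnegative weights and tuning parameters in (2). If $\widehat X$ has the true row partition, then*

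$$\frac{\sum_{i\in G_1,\,i'\in G_2}\omega_{ii'}}{\sum_{i<i'}\omega_{ii'}}\le C\Big(\frac{\|\mu_1-\mu_2\|_\infty}\sigma+\sqrt{\frac Ln}\Big).$$

For uniform weights, the left side exceeds $1/2$. No tuning then succeeds unless some single feature has a signal of order $\sigma$.

## 4. Algorithmic Design

### 4.1. Optimality Conditions

A matrix $X$ solves (1) with the penalty (4) if and only if

$$A-X\in\partial\Omega(\gamma X)+\partial g(X).\tag{9}$$

We give a deterministic criterion for membership in $\partial\Omega$. Let $M=\Pi M$ have distinct $r$-sparse rows $m_1,\dots,m_K$, all supported in a set $S$. Let $R$ satisfy $\Pi R=0$. For $k\ne l$ and $i\in G_k$, put

$$h_{kl}=\frac12\|m_k-m_l\|^2-\frac\beta2\Big(\frac1{n_k}+\frac1{n_l}\Big),\qquad a_i^l=\langle R_{i\cdot},m_k-m_l\rangle.$$

**Proposition 1.** *Suppose that there are $\Lambda,\rho_1,\dots,\rho_K\ge0$ such that*

*(i) $h_{kl}\ge\frac14\|m_k-m_l\|^2$ and $a_i^l\ge-h_{kl}$ for all $k\ne l$ and $i\in G_k$;*

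*(ii) $\sum_{i\in G_k}(a_i^l)^2\le\rho_k^2\|m_k-m_l\|^2$ for all $k\ne l$;*

*(iii) $\langle R_{S^c}^TR_{S^c},P_{S^cS^c}\rangle\le\Lambda\operatorname{tr}P_{S^cS^c}$ for all $P\in\mathcal P_r$;*

*(iv) $\beta\ge\Lambda+\|R_S\|_2^2+4\sum_k\rho_k^2$.*

*Then $M+R\in\partial\Omega(M)$.*

*Proof.* Put $Y=M+R$ and $F(Z,X,P)=2\langle Y,X\rangle-\operatorname{tr}P-\beta\operatorname{tr}Z$. By Lemma 1, $(\Pi,M,M^TM)\in\mathcal F$, and there $F$ equals $F^*=\|M\|_F^2-\beta K$. It suffices to show that $F\le F^*$ on $\mathcal F$.

Factor a feasible point as $Z=UU^T$, $X=UV^T$, $P=VV^T$. Let $D=\|(I-\Pi)U\|_F^2=\sum_kD_k$, where $D_k$ is the contribution of the rows in $G_k$.

For the columns outside $S$, we use $\Pi R=0$ and (iii):

$$2\langle Y_{S^c},X_{S^c}\rangle=2\langle R_{S^c}V_{S^c\cdot},(I-\Pi)U\rangle\le2\sqrt{\Lambda D\operatorname{tr}P_{S^cS^c}}\le\operatorname{tr}P_{S^cS^c}+\Lambda D.$$

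For the columns in $S$, completing the square gives

$$2\langle Y_S,X_S\rangle-\operatorname{tr}P_{SS}\le\langle Y_SY_S^T,Z\rangle\le\langle MM^T,Z\rangle+2\langle RM^T,Z\rangle+\|R_S\|_2^2D.$$

Let $\sum'$ run over ordered pairs $i\in G_k$, $i'\in G_l$ with $k\ne l$. Since $Z$ is symmetric with unit row sums and $\langle R,M\rangle=0$,

$$\begin{aligned}
\langle MM^T,Z\rangle&=\|M\|_F^2-\tfrac12\textstyle\sum' Z_{ii'}\|m_k-m_l\|^2,\\
2\langle RM^T,Z\rangle&=-\textstyle\sum' Z_{ii'}(a_i^l+a_{i'}^k),\\
\operatorname{tr}Z&=D+K-\tfrac12\textstyle\sum' Z_{ii'}(n_k^{-1}+n_l^{-1}).
\end{aligned}$$

Therefore,

$$F-F^*\le-(\beta-\Lambda-\|R_S\|_2^2)D-\textstyle\sum' Z_{ii'}(h_{kl}+a_i^l+a_{i'}^k).\tag{10}$$

We treat the last sum by the product device of [9, 28]. By (i), $(h_{kl}+a_i^l)(h_{kl}+a_{i'}^k)\ge0$, so $-(h_{kl}+a_i^l+a_{i'}^k)\le a_i^la_{i'}^k/h_{kl}$. Since $\sum_{i\in G_k}a_i^l=0$, condition (ii) gives

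$$\Big\|\sum_{i\in G_k}a_i^lU_{i\cdot}\Big\|\le\rho_k\|m_k-m_l\|\sqrt{D_k}.$$

As $Z_{ii'}=\langle U_{i\cdot},U_{i'\cdot}\rangle\ge0$, the last term of (10), with its sign, is at most

$$4\sum_{k\ne l}\rho_k\rho_l\sqrt{D_kD_l}\le4D\sum_k\rho_k^2.$$

Condition (iv) now gives $F\le F^*$. ∎

### 4.2. Algorithm and Convergence Analysis

After rescaling $P$, the model consists of minimizing

$$\tfrac12\|X-A\|_F^2+g(X)+\tfrac\gamma2\operatorname{tr}P+\tfrac\beta{2\gamma}\operatorname{tr}Z$$

over $\mathcal F$. Let $\Theta$ be the pair formed by the block matrix in (3) and the matrix $Q$ in (5), with no symmetry imposed on $Z,P,Q$. Let $f$ be the objective plus the indicator function of (5), $Z\ge0$, and $Z1_n=1_n$. Let $\mathcal S$ be the cone of pairs of symmetric positive semidefinite matrices. For $t>0$, the alternating direction method of multipliers is

$$\Theta^{k+1}=\operatorname{Prox}_{tf}(\widetilde\Theta^k-\Xi^k),\qquad\widetilde\Theta^{k+1}=\operatorname{Proj}_{\mathcal S}(\Theta^{k+1}+\Xi^k),\qquad\Xi^{k+1}=\Xi^k+\Theta^{k+1}-\widetilde\Theta^{k+1}.$$

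The first step separates into sparse group thresholding of $X$, simplex projections of the rows of $Z$, and planar projections of the pairs $(P_{jj'},Q_{jj'})$. The second step takes two eigendecompositions.

**Proposition 2.** *From any starting point, the $X$-component of $\Theta^k$ converges to $\widehat X$.*

*Proof.* The feasible sublevel sets are compact. The point with $Z=\frac12(I+1_n1_n^T/n)$, $X=0$, $P=I$, and $Q=(r-1)I-(1_p1_p^T-I)/p$ lies in the relative interiors of $\operatorname{dom}f$ and $\mathcal S$. Hence a KKT pair exists. Since the coupling matrix is the identity, convergence follows from [29, Theorem 8]. ∎

## 5. Conclusion

One convex program of polynomial size recovers the clusters, their number, and their active features at a separation previously reached by multistage methods. Second-order cone penalties of polynomial size cannot do so, and other semidefinite penalties of polynomial size gain at most logarithmic factors. The iterations of the new method cost much more than those of SGLCC, and we have not tested it numerically. Our lower bounds concern two clusters. The best dependence on $K$ that a convex penalty can attain for many equal clusters remains open.

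## Supplementary Materials

### S1. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Put $R=(I-\Pi)E$, $M=\kappa X^{\rm or}$, and $X=X^{\rm or}/(1+\gamma)$. Then $\gamma X=M$ and

$$A-X=(M+R)+(\Pi A-X^{\rm or}).$$

The last term belongs to $\partial g(X^{\rm or})=\partial g(X)$. By (9), it suffices to verify the hypotheses of Proposition 1. We work on $\mathcal E_0$, with $S=\bigcup_kT_k$ and $T_{kl}=T_k\cup T_l$. The constants $C$ below do not depend on $C_0$.

Let $\bar E_k$ be the mean noise in $G_k$. By F1 and a union bound, with probability at least $1-C/n$ the entrywise bound in F1 holds, $\|E_S\|_2^2\le C\sigma^2(n+Kr)$, and, for all $k,l$ and $i\in G_k$,

$$\|E_{G_k,T_{kl}}\|_2^2\le C\sigma^2(n_k+r+\log n),\qquad\|E_{i,T_{kl}}\|^2+n_k\|\bar E_{k,T_{kl}}\|^2\le C\sigma^2(r+\log n).\tag{11}$$

Thus (ii) holds with $\rho_k^2=C\sigma^2(n_k+r+\log n)$. We have $R^TR\preceq E^TE$ and $\mathbb EE^TE\preceq n\sigma^2I$. The last claim of Lemma 1 therefore gives (iii) with $\Lambda=\sigma^2(n+Cr\sqrt{nL})$. Since $K\le\sqrt n$, condition (iv) follows from (6).

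It remains to check (i). Put $\zeta^2=\beta/n_0+r\lambda^2$ and $\delta=\zeta/\Delta\le\varepsilon/\sqrt{C_0}$. Fix $k\ne l$ and $i\in G_k$, and let $d=\nu_k-\nu_l$. The mapping $\operatorname{Prox}_g$ moves each entry of $\Pi A$ by at most $\lambda$. By (11), $\|d-(\mu_k-\mu_l)\|\le C\zeta$, and so

$$\|d\|\ge(1-C\delta)\Delta>0.$$

Recompute $d$ with the noise row $E_{i\cdot}$ replaced by zero, restrict the result to $T_{kl}$, and call it $d'$. This vector is independent of $E_{i\cdot}$. The replacement changes column $j$ of $\Pi A$ by $|E_{ij}|/\sqrt{n_k}$ in norm. By columnwise nonexpansiveness, it changes coordinate $j$ of each center by at most $|E_{ij}|/n_0$. Hence $\|d-d'\|\le2\|E_{i,T_{kl}}\|/n_0$, and (11) gives

$$\|d-d'\|\le C\zeta,\qquad|\langle E_{i\cdot},d-d'\rangle|\le C\zeta^2,\qquad|\langle\bar E_k,d\rangle|\le C\zeta\|d\|.$$

Let $t=(1+\varepsilon/2)\log(nK)$. With probability at least $1-n^{-\varepsilon/2}$, we have $\langle E_{i\cdot},d'\rangle\ge-\sigma\sqrt{2t}\,\|d'\|$ for all pairs $(i,l)$. By (7), $\sigma\sqrt{2t}\le(1-\varepsilon/8)\kappa\Delta/2$. Since $R_{i\cdot}=E_{i\cdot}-\bar E_k$ and $\kappa\ge1/2$,

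$$-a_i^l=-\kappa\langle R_{i\cdot},d\rangle\le\frac{\kappa^2\|d\|^2}2\Big(1-\frac\varepsilon8+C\delta\Big),\qquad h_{kl}\ge\frac{\kappa^2\|d\|^2}2(1-C\delta^2).$$

For large $C_0$, these inequalities give (i). ∎

*Proof of Corollary 1.* With probability at least $1-2/n$, all entries of $\Pi E$ are at most $\lambda_1$ in absolute value. Then $X^{\rm or}$ vanishes wherever $X^*$ does, so $\mathcal E_0$ holds. Every other entry has error at most $\lambda_1+\lambda\le5\sigma\sqrt{L/n_0}$. Finally, $r\lambda^2\le9\beta/n_0$, so (8) implies (7). ∎

For the last row of the table in Remark 2, replace $\mathcal P_r$ by the cone generated by the matrices $xx^T$ with $x$ $r$-sparse. By F1 and a union bound over supports, (iii) holds with $\Lambda=C\sigma^2(n+rL)$. For $K=2$, the same proofs then apply with $\beta=C_0\sigma^2(n+rL)$.

### S2. From Exact Fusion to a Matrix Inequality

By rescaling, assume $\sigma=1$. Put

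$$\theta=\Delta/\sqrt s,\qquad\vartheta^2=\theta^2+1/n_0,\qquad N=m+2np+1.$$

Independently draw a uniform set $G_1$ of $n_0$ rows, and a vector $v$ with independent random signs on a uniform set $S$ of $s$ columns and zeros elsewhere. Let $z=1_{G_1}-(n_0/n)1_n$. Then $X^*=\theta zv^T\in\mathcal M$, and $\|z\|^2$ is a constant that is at least $n_0/2$.

Let $W$ be an independent standard Gaussian matrix, and put $B=X^*+W$. Let $x^\circ$ be the orthogonal projection of $B$ onto the matrices $zy^T$. Here $y$ is arbitrary for Theorem 2 and supported in $S$ for Theorem 3. Thus

$$x^\circ=zw^T,\qquad w=\theta v+\xi/\|z\|,$$

where $\xi$ is standard Gaussian on all coordinates or on $S$, respectively. The vector $w$ is independent of $z$. Given $S$, its coordinates are independent, symmetric, and $\sqrt2\vartheta$-sub-Gaussian.

**Lemma 2.** *Assume the hypothesis of Theorem 2 or Theorem 3, and fix an even integer $D$. There are a set $\mathcal C\subset\mathbb R^{n\times p}$ of Gaussian measure at least $0.2$, a finitely supported random matrix $x$, and functions $u_x\in\mathbb R^{n\times p}$, $\Sigma_x\succeq0$, and $\chi_x\in\{0,1\}$ with the following properties.*

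*(a) Up to order $D$, the moments of $x$ are those of $x^\circ$ conditioned on an event of probability at least $0.1$.*

*(b) The matrices $\Sigma_x$ have order at most $N$ and a common block-diagonal form with blocks of order at most $b$. Moreover,*
$$\langle x,u_x\rangle=1,\quad\|u_x\|_F\le4,\quad\mathbb E_x\Sigma_x=I,\quad\chi_x\operatorname{tr}\Sigma_x\le2N,\quad\mathbb E_x\chi_x\ge\tfrac12.$$

*(c) For every $W\in\mathcal C$ and every real function $\phi$ of $x$,*

$$I+\mathbb E_x[\chi\phi\Sigma]\succeq0\quad\Longrightarrow\quad\langle W,\mathbb E_x[\chi\phi u]\rangle\le2+\mathbb E_x[\chi\phi].\tag{12}$$

*Proof.* Let $H=I-1_n1_n^T/n$. The matrix $(I-H)E$ is independent of $(X^*,HE)$. Fix a value $E_0$ of it for which the conditional success probability is at least $0.9$. We may then write $A=E_0+HB$. Put $\Psi=\frac12\|\cdot\|_F^2+\psi$ and

$$\Phi(B)=\max_X\ \langle E_0+HB,X\rangle-\Psi(X).$$

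The function $\Phi$ is finite and convex, and the maximizer is $\widehat X$.

Choose $t$ with $\mathbb P(\Phi(B)\le t)\ge0.8$ and $\mathbb P(\Phi(B)\ge t)\ge0.2$. Since $X^*$ has a symmetric law, both $\Phi(W+X^*)$ and $\Phi(W-X^*)$ are at most $t$ with probability at least $0.6$. In that case $\Phi(W)\le t$ by convexity. Hence

$$\mathcal C=\{W:\Phi(W)\le t,\ \Phi(-W)\le t\}$$

has measure at least $0.2$. It is convex and symmetric, so it contains a neighborhood of zero.

The function $\Psi$ has an $(m+2np,b)$-representation. Homogenize it with a variable $y_0\ge0$, so that feasible points with $y_0>0$ describe the condition $\Psi(X/y_0)\le a'/y_0$. Let $\mathcal K$ be the image of the resulting cone under the linear map

$$(u,a)=\big(HX,\ a'-\langle E_0,X\rangle+ty_0\big).$$

By the definition of $\Phi$,

$$|\langle W,u\rangle|\le a\qquad\text{for all }W\in\mathcal C,\ (u,a)\in\mathcal K.\tag{13}$$

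For $y_0=0$, this follows by adding a small multiple of a feasible point with $y_0=1$ and passing to the limit.

With probability at least $0.1$, the estimator succeeds and $\Phi(B)\ge t$. Then $H\widehat X$ is a nonzero element of the subspace defining $x^\circ$, so

$$\Psi(\widehat X)-\langle E_0,\widehat X\rangle+t=\langle B,H\widehat X\rangle-\Phi(B)+t\le\langle x^\circ,H\widehat X\rangle.$$

Thus $(H\widehat X,\langle x^\circ,H\widehat X\rangle)\in\mathcal K$, and its second coordinate is positive by (13). Dividing by it shows that $x^\circ$ lies in the semialgebraic set

$$\mathcal X=\{x:\ \langle x,u\rangle=1\text{ for some }(u,1)\in\mathcal K\}.$$

Condition $x^\circ$ on $\mathcal X$ and apply F4 to obtain $x$. For each of its values, choose such a matrix $u_x$ and a feasible preimage of $(u_x,1)$. Let $\Sigma_x\succeq0$ be the matrix of the homogenized inequality at that preimage. By (13), the slab $|\langle W,u_x\rangle|\le1$ has measure at least $0.2$, so $\|u_x\|_F\le4$.

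The range of each $\Sigma_x$ lies in that of $\mathbb E_x\Sigma_x$. Restricting to this range and conjugating block by block, we may assume $\mathbb E_x\Sigma_x=I$. Let $\chi_x$ be the indicator of $\operatorname{tr}\Sigma_x\le2N$. Markov's inequality completes (b).

If $I+\mathbb E_x[\chi\phi\Sigma]\succeq0$, the average of the preimages with weights $1+\chi\phi$ is feasible. Then (13) gives $\langle W,\mathbb E_x[(1+\chi\phi)u]\rangle\le1+\mathbb E_x[\chi\phi]$. It also gives $\langle W,\mathbb E_xu\rangle\ge-1$. This proves (c). ∎

### S3. Proof of Theorem 2

Apply Lemma 2 with the smallest even $D\ge\log(2N)$. The vector $z$ consists of independent centered Bernoulli variables conditioned on an event of probability at least $1/(n+1)$. Hence $\|\langle y,z\rangle\|_{L^D}\le C\sqrt D\|y\|$ for every $y$. For a fixed matrix $Y$, integrating first over $w$ and then using Minkowski's inequality gives

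$$\|\langle Y,x\rangle\|_{L^D}\le C\sqrt D\,\vartheta\Big(\sum_j\|\langle Y_{\cdot j},z\rangle\|_{L^D}^2\Big)^{1/2}\le C\ell\vartheta\|Y\|_F.$$

Suppose that $0\le f(x)\le2N$ and $\mathbb E_xf\le1$. Then $\|f\|_{L^{D/(D-1)}}\le(2N)^{1/D}\le e$. By Hölder's inequality, $\|\mathbb E_x[fx]\|_F\le C\ell\vartheta$. Thus $\mathbb E_x[f\langle W,x\rangle]$ is a centered Gaussian variable with standard deviation at most $C\ell\vartheta$.

Use this for $f=\chi$ and for $f=\chi\,y^T\Sigma y$, where $y$ runs over a $1/4$-net of the unit sphere of each block. The nets can be chosen with at most $N9^b$ points in total. With probability at least $0.9$,

$$\max\big\{\|\mathbb E_x[\chi\langle W,x\rangle\Sigma]\|_2,\ |\mathbb E_x[\chi\langle W,x\rangle]|\big\}\le\eta:=C\ell\vartheta\sqrt{b+\ell}.$$

Now apply (12) with $\phi=\pm\langle W,x\rangle/\eta$. With probability at least $0.1$, the quadratic form

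$$Q(W)=\mathbb E_x[\chi\langle W,x\rangle\langle W,u_x\rangle]$$

satisfies $|Q(W)|\le3\eta$. On the other hand, $\mathbb EQ=\mathbb E_x[\chi\langle x,u_x\rangle]\ge1/2$. By F3, $\eta\ge c$, which is the claim. ∎

### S4. Proof of Theorem 3

**Lemma 3.** *Let $F$ be a measurable function of a standard Gaussian vector, with values in the symmetric matrices of order at most $N$, such that $0\preceq F\preceq I$. Let $0<\delta<1/2$, let $J\ge C\log^2(N/\delta)$ be an integer, and put $U=U_{1/J}$. Then*

$$U_1F=F'+\sum_{t\in\mathcal T}U^{J-t}\big[(UY_t)^2\big],$$

*where $\mathcal T\subset\{1,\dots,J\}$, $0\preceq Y_t\preceq I$, $0\preceq F'\preceq I$, and $\mathbb E\operatorname{tr}F'\le\delta$.*

*Proof.* Start from $F_0=F$. At step $t$, put

$$Y_t=F_{t-1}^{1/2},\qquad V_t=UF_{t-1}-(UY_t)^2,\qquad\mu=\mathbb E\operatorname{tr}F_{t-1}.$$

The matrix $V_t$ is a conditional variance, so $0\preceq V_t\preceq I$. If $\mathbb E\operatorname{tr}V_t\le\mu/2$, put $t$ in $\mathcal T$ and set $F_t=V_t$. Otherwise set $F_t=UF_{t-1}$. This gives the decomposition with $F'=F_J$.

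Let $\operatorname{Ent}(F)=\mathbb E\operatorname{tr}F\log F$. The scalar inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$, applied to pairs of eigenvalues, gives

$$\operatorname{tr}(B_1\log B_1-B_1\log B_2-B_1+B_2)\ge\|B_1^{1/2}-B_2^{1/2}\|_F^2$$

for $B_1,B_2\succeq0$ with $\operatorname{range}B_1\subset\operatorname{range}B_2$. Let $(W,W'')$ be the correlated pair defining $U$. Take $B_1=F_{t-1}(W'')$ and $B_2=UF_{t-1}(W)=\mathbb E[B_1\mid W]$. Since the conditional mean minimizes the squared error,

$$\operatorname{Ent}(F_{t-1})-\operatorname{Ent}(UF_{t-1})\ge\mathbb E\|Y_t(W'')-B_2^{1/2}\|_F^2\ge\mathbb E\operatorname{tr}V_t.$$

A step outside $\mathcal T$ therefore preserves $\mu$ and lowers $\operatorname{Ent}$ by at least $\mu/2$. By Jensen's inequality, $\operatorname{Ent}$ lies in $[-\mu\log(N/\mu),0]$. While $\mu>\delta$, there can thus be at most $2\log(N/\delta)$ consecutive steps outside $\mathcal T$. Each step in $\mathcal T$ at least halves $\mu$, so $\mu\le\delta$ after $J$ steps. ∎

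*Proof of Theorem 3.* Take $\delta=(1000N)^{-2}$ and $J\le C\ell^2$ as in Lemma 3. Choose an even $D\le C\ell^3$ with

$$\eta:=\sqrt N e^{-D/(4J)}\le(2000NJ)^{-1}.$$

Apply Lemma 2 with this $D$. Let $\tau=\|\langle x,x'\rangle\|_{L^D}$, where primes denote independent copies. Define $\rho>0$ by $\rho^2\tau=c_0/J$, where $c_0$ is a small absolute constant. We show that $\rho\le C$.

For $a>0$, let $\phi_a(W,x)$ be the part of Hermite degree at most $D$ of $\exp(a\langle W,x\rangle-a^2\|x\|_F^2/2)$. If $f(x)$ is vector-valued with $\|f\|\le1$, the component of degree $j\le D$ of $\mathbb E_x[f\phi_a]$ has squared $L^2$ norm

$$\frac{a^{2j}}{j!}\,\mathbb E\big[\langle f(x),f(x')\rangle\langle x,x'\rangle^j\big]\le\frac{(a^2\tau)^j}{j!}.\tag{14}$$

*Step 1: positivity.* Put $\Gamma_a(W)=\mathbb E_x[\chi\phi_a\Sigma]$, so that $U_t\Gamma_a=\Gamma_{e^{-t}a}$. We use the Frobenius norm inside all $L^q$ norms. By F2 and (14), for $a\le e\rho$,

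$$\|\Gamma_a\|_{L^{2J+1}}\le\|\Gamma_{a\sqrt{2J}}\|_{L^2}\le4N.$$

Let $F(W)$ be the projection onto the negative eigenspace of $\Gamma_\rho(W)$. By Lemma 3, for some $a_t\le e\rho$,

$$\mathbb E\langle F,\Gamma_\rho\rangle=\mathbb E\langle U_1F,\Gamma_{e\rho}\rangle=\mathbb E\langle F',\Gamma_{e\rho}\rangle+\sum_{t\in\mathcal T}\mathbb E\langle(UY_t)^2,\Gamma_{a_t}\rangle.$$

The first term on the right is at least $-4N\sqrt\delta$. For the others, write $f=UY_t=f_0+f_1$, where $f_0$ is the part of degree at most $D/2$. Since $f_0^2$ has degree at most $D$, a Gaussian change of measure gives

$$\mathbb E\langle f_0^2,\Gamma_{a_t}\rangle=\mathbb E_x\mathbb E_W\big[\chi\langle f_0(W+a_tx)^2,\Sigma_x\rangle\big]\ge0.$$

The function $f_1$ is the image under $U_{1/(2J)}$ of a function of $L^2$ norm at most $\eta$. By F2, $\|f_1\|_{L^{2+1/J}}\le\eta$. Also, $f^2=f_0^2+ff_1+f_1f-f_1^2$ and $\|f\|_2\le1$ pointwise. Hölder's inequality gives $\mathbb E\langle f^2,\Gamma_{a_t}\rangle\ge-12N\eta$.

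Altogether, $\mathbb E\langle F,\Gamma_\rho\rangle\ge-0.01$. By Markov's inequality, $I+\Gamma_\rho(W)\succeq0$ with probability at least $0.99$.

*Step 2: the bound on $\rho$.* Put $V(W)=\mathbb E_x[\chi\phi_\rho u]$. Since $\langle x,u_x\rangle=1$, the function $\rho^{-1}\operatorname{div}V$ is the part of degree at most $D-1$ of $\mathbb E_x[\chi\phi_\rho]$. By (14), both functions have mean $\mathbb E_x\chi\in[1/2,1]$ and variance at most $2c_0$. By F2 and (14), $\mathbb E(\langle W,V\rangle-\operatorname{div}V)^2\le C$.

Chebyshev's inequality shows that, with probability at least $0.9$,

$$\langle W,V\rangle\ge\rho/4-C,\qquad\mathbb E_x[\chi\phi_\rho]\le2.$$

This event, the event of Step 1, and $\mathcal C$ have a common point. There, (12) gives $\rho\le C$. Thus $\tau\ge c/J$.

*Step 3: the overlap.* We have $\langle z,z'\rangle=|G_1\cap G_1'|-n_0^2/n$. Bernstein's inequality also holds for sampling without replacement [30]. Since $n_0\ge\sqrt n$ and $s^2\le p$, it gives

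$$\|\langle z,z'\rangle\|_{L^D}\le CDn_0/\sqrt n,\qquad\big\||S\cap S'|\big\|_{L^D}\le CD.$$

Given $S$ and $S'$, the product $\langle w,w'\rangle$ is a sum of $|S\cap S'|$ independent symmetric variables of subexponential norm at most $C\vartheta^2$. Hence $\|\langle w,w'\rangle\|_{L^D}\le CD^{3/2}\vartheta^2$. By Lemma 2(a),

$$c/J\le\tau\le CD^{5/2}\vartheta^2n_0/\sqrt n.$$

Since $JD^{5/2}\le C\ell^{10}$, the theorem follows. ∎

### S5. Proof of Theorem 4

Let $R=(I-\Pi)E$, and let bars denote cluster means. By Gaussian concentration, with probability at least $1-C/n$,

$$\min_{k,j}\sum_{i\in G_k}|R_{ij}|\ge c\sigma n,\qquad\|\bar A_1-\bar A_2\|_\infty\le\|\mu_1-\mu_2\|_\infty+C\sigma\sqrt{L/n}.$$

Suppose that $\widehat X$ has rows $x_1\ne x_2$ on the two clusters. Let $T$ be the larger of their supports, say that of $x_1$. Write $\omega_\times$ and $\omega_+$ for the numerator and denominator in the theorem. The optimality condition is

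$$A_{i\cdot}-\widehat X_{i\cdot}-\Xi_{i\cdot}=\gamma\sum_{i'}\omega_{ii'}e_{ii'},$$

where $\Xi\in\partial g(\widehat X)$, $e_{ii'}=-e_{i'i}$, and $\|e_{ii'}\|\le1$. For $i\in G_1$ and $i'\in G_2$, we have $e_{ii'}=e:=(x_1-x_2)/\|x_1-x_2\|$.

On the columns in $T$, both $\widehat X$ and $\Xi$ are constant over $G_1$. Subtracting the cluster mean gives

$$c\sigma n\sqrt{|T|}\le\sum_{i\in G_1}\|R_{i,T}\|\le4\gamma\omega_+.$$

Averaging over each cluster gives

$$\bar A_1-\bar A_2=(x_1-x_2)+(\bar\Xi_1-\bar\Xi_2)+\frac{4\gamma\omega_\times}n\,e.$$

In each coordinate, $(\bar\Xi_{1j}-\bar\Xi_{2j})e_j\ge0$. Moreover, $e$ has at most $2|T|$ nonzero entries. Taking the inner product with $e$ yields

$$4\gamma\omega_\times\le n\sqrt{2|T|}\,\|\bar A_1-\bar A_2\|_\infty.$$

Dividing by the lower bound on $4\gamma\omega_+$ completes the proof. ∎
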